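\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Global Stability of Logarithmic Attitude Control with Principal-Axis Gains Can Survive One Actuator Pole but Not Two, and Prediction Restores It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much actuator dynamics the logarithmic attitude controller of Johnson and Beard can tolerate while converging from every initial state. The actuator is a known, stable, unsaturated all-pole filter whose state is used to compensate the feedforward torque, and solutions are taken in the sense of Carath\'eodory. For a scalar attitude gain and a rate gain that commutes with the inertia, the answer is exact. With one pole, the loop is globally exponentially stable if and only if its linearization is Hurwitz. With two or more poles, however fast, no such gains make it globally asymptotically stable. We then evaluate the logarithm at a predicted attitude. For any number of poles, this gives a closed-form memoryless state feedback that is globally exponentially stable at any prescribed rate and input-to-state stable with respect to errors in the torque command.
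\end{abstract}

\section{Introduction}

Continuous time-invariant feedback cannot stabilize an attitude globally~\cite{Bhat}, and geometric controllers commonly deal with this in one of three ways. Smooth designs such as~\cite{Lee2010} give up a null set of initial states. Hybrid designs add a logic variable. They achieve global exponential stability~\cite{Lee2015,Berkane} and can be extended through integrators by backstepping~\cite{MST}.

Designs of the third kind have no memory and accept a discontinuity. Such feedback exists abstractly, in a sampling sense, for asymptotically controllable systems on manifolds~\cite{MKS}. An explicit example is proportional-derivative control with the logarithm of SO(3)~\cite{Bullo}. Johnson and Beard~\cite[Theorem~1]{JB} obtain global attractivity of a logarithmic tracking law when the attitude gain is scalar and the rate gain is a multiple of the inertia. Related laws are globally exponentially stable when the logarithm is modeled as a state that jumps~\cite{Yu}. The strongest result of this type that we know, due to Zhou, Polyakov and Zheng~\cite{Zhou}, adds finite-time convergence and input-to-state stability. A quaternion sliding variable gives another exponential design~\cite{Lopez}.

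These results for explicit discontinuous laws assume that the commanded torque is applied at once, although rotors cannot follow a jump. In a smooth loop, one expects a sufficiently fast actuator to be harmless. Here each actuator pole raises the relative degree of the discontinuity, and we will see that speed does not make up for this.

We extend the theorem of~\cite{JB} to a known all-pole actuator of order $m$, with compensated feedforward, and prove three results.
\begin{enumerate}
\item For $m=1$, an explicit gain inequality gives global exponential input-to-state stability (Theorem~\ref{thm:one}). The inequality is also necessary when the attitude gain is scalar and the rate gain commutes with the inertia. The same proof covers $m=0$ with all positive definite gains, and so contains~\cite[Theorem~1]{JB}.
\item For every $m\ge2$, global asymptotic stability fails whenever the gains and the inertia share an eigenvector (Theorem~\ref{thm:two}). This includes all gains covered by the global statement of~\cite{JB}.
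\item For every $m$, a memoryless law built on the logarithm of a predicted attitude gives global exponential input-to-state stability at any prescribed rate (Theorem~\ref{thm:pred} and Corollary~\ref{cor:rate}).
\end{enumerate}
All three concern the rotational dynamics, Carath\'eodory solutions and exact state measurements. We do not claim robustness to arbitrary measurement noise, which locally bounded memoryless feedback cannot provide globally~\cite{MT}.

Several of our tools are adapted from other settings. The Lyapunov function for $m=1$ is of the Lur'e--Popov type used for pendulum-like systems~\cite{Leonov}, and the agreement of local and global conditions recalls the third-order Kalman problem~\cite{Barabanov}. The role of relative degree in relay systems goes back to Anosov~\cite{Anosov}; see also~\cite{Johansson}, and~\cite{DAmbrosio} for extinction in higher-order relay equations. The prediction step is an approximate form of forwarding~\cite{Mazenc}.

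\section{Preliminaries}

We write $v^\wedge$ for the cross-product matrix of $v\in\mathbb R^3$, $\Exp(v)=\exp(v^\wedge)$, and $D=d/dt$. Let $\mathcal C\subset\mathrm{SO}(3)$ be the set of rotations through $\pi$. The logarithm $r=\Log R$ satisfies $\Exp(r)=R$ and $|r|\le\pi$. It is unique off $\mathcal C$ and has two opposite values on $\mathcal C$. For $r=2\theta u$ with $|u|=1$, the inverse left Jacobian is
\begin{equation}
J_l^{-1}(r)=I-\theta u^\wedge+(1-\theta\cot\theta)u^\wedge u^\wedge .
\label{eq:jac}
\end{equation}
It is smooth for $|r|<2\pi$ and fixes $r$. If $\dot R=w^\wedge R$, then $\dot r=J_l^{-1}(r)w$ on each smooth branch~\cite[Lemma~1]{JB}.

A continuous lift of $R$ to a unit quaternion $(y,q)\in\mathbb R\times\mathbb R^3$ obeys
\begin{equation}
\dot y=-\tfrac12q^\top w,\qquad \dot q=\tfrac12(yw+w\times q),
\label{eq:quat}
\end{equation}
and $\mathcal C$ corresponds to $y=0$. Near $\mathcal C$ there are two smooth branches
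\begin{equation}
r_\sigma=2\sigma\arccos(\sigma y)\,q/|q|,\qquad\sigma=\pm1,
\label{eq:branch}
\end{equation}
and $r_\sigma$ is a value of $\Log R$ exactly when $\sigma y\ge0$.

For a symmetric matrix $K_r\succ0$, define
\[
U=\tfrac12r^\top K_rr,\qquad g=J_l^{-\top}(r)K_rr .
\]
Since $r^\top g=r^\top K_rr$, we have $|g|\ge\lambda_{\min}(K_r)|r|$. On $\mathcal C$, \eqref{eq:jac} and \eqref{eq:branch} give
\begin{equation}
g=\sigma\pi(q^\top K_rq)\,q+\tfrac{\pi^2}{2}\,q\times K_rq .
\label{eq:gcut}
\end{equation}
Let $\Delta=\lambda_{\max}(K_r)-\lambda_{\min}(K_r)$ and
\begin{equation}
\ell=\lambda_{\max}(K_r)+\tfrac{\pi^2}{4}\Delta .
\label{eq:ell}
\end{equation}
In particular, $\ell=k_r$ when $K_r=k_rI$.

\begin{lemma}
\label{lem:U}
Let $\dot R=w^\wedge R$ with $w$ measurable and locally bounded, and let $r$ be any measurable choice of $\Log R$. Then $U$ is locally Lipschitz in time, and $\dot U=g^\top w$ almost everywhere (a.e.). If $w$ is locally Lipschitz, then
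\begin{equation}
\ddot U\le g^\top\dot w+\ell|w|^2
\label{eq:semi}
\end{equation}
in the sense of distributions. Also, for all $|r|\le\pi$ and $v\in\mathbb R^3$,
\begin{equation}
U+g^\top v+\tfrac{\ell}{2}|v|^2\ge0 .
\label{eq:taylor}
\end{equation}
\end{lemma}
\begin{proof}
On a smooth branch, $\dot U=g^\top w$ and $\ddot U=g^\top\dot w+\dot g^\top w$. The last term depends only on the current values of $r$ and $w$, so we may compute it with $w$ constant. The quaternion $(\cos\theta,u\sin\theta)$ then follows a great circle, and
\[
\ddot\theta=\sin\theta\cos\theta\,|\dot u|^2,\quad
\ddot u=-2\dot\theta\cot\theta\,\dot u-|\dot u|^2u .
\]
Put $\alpha=2\dot\theta$ and $2\sin\theta\,\dot u=\beta u'$, where $u'$ is a unit vector orthogonal to $u$. Then $|w|^2=\alpha^2+\beta^2$. For $0<\theta\le\pi/2$, let $\chi=\theta\cot\theta\in[0,1]$ and $\psi=\theta/\sin\theta\in[1,\pi/2]$. Let $K_{ij}$ be the entries of $K_r$ on the pair $(u,u')$. Differentiating $U=2\theta^2u^\top K_ru$ twice gives
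\begin{align*}
\dot g^\top w={}&K_{11}\alpha^2+2\psi(2-\chi)K_{12}\alpha\beta\\
&+\big(\chi K_{11}+\psi^2(K_{22}-K_{11})\big)\beta^2 .
\end{align*}
Since $|K_{12}|\le\Delta/2$, the middle term is at most $\pi\Delta|\alpha\beta|\le\Delta(\frac{\pi^2}{4}\alpha^2+\beta^2)$. The coefficient of $\beta^2$ in the last term is at most $K_{22}+(\frac{\pi^2}{4}-1)\Delta$. Hence $\dot g^\top w\le\ell|w|^2$, and this extends to $\theta=0$ by continuity.

Near $\mathcal C$, \eqref{eq:branch} shows that $U=\min(U_+,U_-)$, where $U_\sigma=\frac12r_\sigma^\top K_rr_\sigma$. Two a.e.\ differentiable functions have equal derivatives a.e.\ on any set where they agree. Thus $\dot U=\dot U_\sigma$ a.e.\ on the set of times at which branch $\sigma$ is chosen, which proves the first claim.

If $w$ is locally Lipschitz, so are $\dot U_\pm$. Then $U$ is locally concave after subtraction of a multiple of $t^2$, so the singular part of $\ddot U$ is nonpositive. By the same fact about derivatives, its absolutely continuous part equals $\ddot U_\sigma$ a.e.\ where $\sigma$ is chosen. This proves \eqref{eq:semi}.

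For $|r|<\pi$, integrate \eqref{eq:semi} twice along $\Exp(tv)R$, $0\le t\le1$, and use $U\ge0$ at $t=1$. This gives \eqref{eq:taylor}, and the case $|r|=\pi$ follows by continuity in $r$.
\end{proof}

\section{Rotational and Actuator Dynamics}

Let $R_b^i$ be the attitude, $\omega$ the body rate and $J\succ0$ the inertia. Our model is
\begin{subequations}
\label{eq:plant}
\begin{align}
\dot R_b^i&=R_b^i\omega^\wedge,\qquad J\dot\omega=-\omega\times J\omega+\tau,\\
a(D)\tau&=\tau_c+d .
\end{align}
\end{subequations}
Here $\tau_c$ is the command and $d$ is a bounded, right-continuous command error. The scalar polynomial $a$ is Hurwitz, with degree $m\ge0$, leading coefficient $a_m$ and $a(0)=1$. For $m=1$ we write $a(s)=1+Ts$.

The reference satisfies $\dot R_d^i=R_d^i\omega_d^\wedge$ with $\omega_d\in C^{m+1}$. As in~\cite{JB}, the errors are
\[
R=(R_b^i)^\top R_d^i,\quad r=\Log R,\quad w=R\omega_d-\omega .
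\]
They obey $\dot R=w^\wedge R$ and $J\dot w=\tau_f-\tau$, where
\[
\tau_f=\omega\times J\omega+J(R\dot\omega_d-\omega\times R\omega_d).
\]
For symmetric $K_r,K_\omega\succ0$, we study the law
\begin{equation}
\tau_c=a(D)\tau_f+J_l^{-\top}(r)K_rr+K_\omega w .
\label{eq:law}
\end{equation}
For $m=0$ this is the law of~\cite{JB}. The factor $a(D)$ keeps exact tracking a solution when $m\ge1$. It requires no numerical differentiation, because by \eqref{eq:plant} the first $m$ derivatives of $\tau_f$ are functions of time and of the state $(R_b^i,\omega,\tau,\dots,\tau^{(m-1)})$. The closed loop is
\begin{equation}
\dot R=w^\wedge R,\qquad a(D)J\dot w+K_\omega w=-g-d .
\label{eq:err}
\end{equation}
Its state is $(R,\xi)$ with $\xi=(w,\dots,w^{(m)})$. At each time this state is in bijection with that of \eqref{eq:plant}. We measure the error by $\mathcal E=(|r|^2+|\xi|^2)^{1/2}$.

A \emph{solution} is a locally absolutely continuous curve that satisfies the equations a.e., with either value of the logarithm allowed on $\mathcal C$. Averages of the two values, as in Filippov's definition, are not allowed. Solutions need not be unique. A loop is \emph{globally asymptotically stable} (GAS) if, for $d=0$, zero error is Lyapunov stable and all solutions converge to it. It is \emph{exponentially input-to-state stable} (exponentially ISS) if solutions exist from every state, all of them extend to $[t_0,\infty)$, and all of them satisfy
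\begin{equation}
\mathcal E(t)\le Me^{-\lambda(t-t_0)}\mathcal E(t_0)+M\sup|d|
\label{eq:iss}
\end{equation}
with fixed $M,\lambda>0$. For $d=0$ this is uniform global exponential stability.

\section{Motion Near 180 Degrees}

Close to $\mathcal C$, the coordinate $y$ behaves like the output of a chain of integrators under positive relay feedback. Fix $n\ge2$ and $0<b_0\le b_1$. Call a scalar function $y$ \emph{admissible} if $y^{(n-1)}$ is absolutely continuous and, a.e.,
\[
b_0\le|y^{(n)}|\le b_1,\qquad y\,y^{(n)}\ge0 .
\]
Put $z_j=y^{(j)}$ and $z=(z_0,\dots,z_{n-1})$. Then $z\ne0$ a.e., since $\dot z=0$ a.e.\ on the set where $z=0$.

A function of $z$ has \emph{weight} $k$ if the dilation $z_j\mapsto\delta^{n-j}z_j$, $\delta>0$, multiplies it by $\delta^k$. The function
\[
\rho(z)=\Big(\sum_{j<n}|z_j|^{2(n!)/(n-j)}\Big)^{1/(2(n!))}
\]
has weight one and is smooth off the origin. Counting weights shows that $\rho$ is Lipschitz in time, uniformly over admissible $y$.

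We also use the forms
\[
\Pi_j=z_jz_{n-j},\qquad S_j=\sum_{i<j}(-1)^iz_iz_{n-1-i},
\]
which are familiar from oscillation theory~\cite{Kiguradze}. Each $S_j$ has weight $n+1$, and telescoping gives
\begin{equation}
\dot S_j=\Pi_0-(-1)^j\Pi_j,\qquad 1\le j\le h:=\lfloor n/2\rfloor .
\label{eq:tele}
\end{equation}

\begin{lemma}
\label{lem:relay}
The following hold for all admissible $y$, with functions and constants that depend only on $n$, $b_0$ and $b_1$.
\begin{enumerate}
\item[(a)] There are a $C^1$ function $Z$ of weight $n+1$ and $\kappa>0$ such that $\dot Z\ge\rho^n-\kappa|y|$ a.e.
\item[(b)] If $4\nmid n$, there are a $C^1$ function $W$ of weight $n+1$ and $\varepsilon>0$ such that $\dot W\ge\varepsilon\rho^n$ a.e. If also $n\ge5$, then $W$ can be chosen positive on a circle centered at $0$.
\item[(c)] If $4\nmid n$, there is $\eta_0>0$ such that $\max|z|\ge\eta_0$ on every closed interval of length one.
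\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use a Matrosov-type construction (cf.~\cite{MM}). For $1\le j<n$ let $Z_j=z_{j-1}z_j\rho^{2j-n}$. This has weight $n+1$. Its partial derivatives have positive weight, so it is $C^1$ at the origin too. Put $v_j=z_j/\rho^{n-j}$, so that $\rho(v)=1$. Since $z_n$ and $\dot\rho$ are bounded,
\[
\dot Z_j\ge\rho^nf_j(v),\qquad f_j=v_j^2-c|v_{j-1}|,
\]
for some $c>0$. Let $f_0=|v_0|$. Let $\mathcal K_j$ be the compact set where $\rho(v)=1$ and $v_i=0$ for all $i<j$. On $\mathcal K_j$, the function $f_j$ is nonnegative and vanishes exactly on $\mathcal K_{j+1}$, with $\mathcal K_n=\emptyset$.

If $\sum_{i>j}\kappa_if_i>0$ on $\mathcal K_{j+1}$, compactness therefore gives $\sum_{i\ge j}\kappa_if_i>0$ on $\mathcal K_j$ for large $\kappa_j$. Descending from $j=n-1$ and rescaling, we obtain positive $\kappa_i$ with $\sum_{i\ge0}\kappa_if_i\ge1$ on $\mathcal K_0$. Take $Z=\sum_{j\ge1}\kappa_jZ_j$ and $\kappa=\kappa_0$.

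(b) For odd $n$, let $W_0=S_h+\frac12(-1)^hz_h^2$, so that $\dot W_0=\Pi_0$ by \eqref{eq:tele}. For $n=2h$ with $h$ odd, let $W_0=S_h$, so that $\dot W_0=\Pi_0+z_h^2$. In both cases $\dot W_0\ge b_0|y|$. Thus $W=W_0+\varepsilon Z$ works for $0<\varepsilon\le b_0/\kappa$.

For $n\ge5$, consider the plane on which $z_{n-1}=z_0$, $z_{n-2}=-z_1$ and all other coordinates vanish. There $W_0=z_0^2+z_1^2$, so $W>0$ on its unit circle when $\varepsilon$ is small.

(c) By (b), $W$ is strictly increasing in time, so it vanishes at most once. Since $W=O(\rho^{n+1})$, the derivative of $\sgn(W)|W|^{1/(n+1)}$ is elsewhere bounded below, a.e., by a positive constant. So $|W|$ exceeds a fixed positive number at one endpoint, and hence so does $|z|$.
\end{proof}

\section{Logarithmic Control on SO(3) Through an Actuator}

\subsection{At Most One Pole}

We first treat a general linear inner loop,
\begin{equation}
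\dot R=w^\wedge R,\quad w=C\xi,\quad\dot\xi=A\xi-B(g+d).
\label{eq:lure}
\end{equation}

\begin{lemma}
\label{lem:lure}
Suppose that $B$ is injective, and that there are $\mu\ge0$ and a symmetric $P$ such that
\begin{subequations}
\label{eq:lmi}
\begin{gather}
\mu CB=0,\qquad PB=C^\top+\mu A^\top C^\top,\label{eq:lmi1}\\
PA+A^\top P+2\mu\ell\,C^\top C\prec0,\label{eq:lmi2}\\
P\succ\mu^2\ell\,C^\top C .\label{eq:lmi3}
\end{gather}
\end{subequations}
Then \eqref{eq:lure} is exponentially ISS.
\end{lemma}
\begin{proof}
Set $n=2$ and $G=CB$ if $\mu=0$. Set $n=3$ and $G=CAB$ if $\mu>0$. By \eqref{eq:lmi1}, $G$ is a positive multiple of $B^\top PB\succ0$. Differentiating \eqref{eq:quat} gives
\begin{equation}
y^{(n)}=\tfrac12q^\top G(g+d)+f,
\label{eq:normal}
\end{equation}
where $f$ and $\dot y,\dots,y^{(n-1)}$ are smooth functions of $(y,q,\xi)$ that vanish at $\xi=0$.

\emph{Existence.} Only states with $R\in\mathcal C$ need attention. If one of $\dot y,\dots,y^{(n-1)}$ is nonzero, let $\sigma$ be the sign of the first such derivative. Otherwise, \eqref{eq:gcut} and \eqref{eq:normal} show that along branch $\sigma$ the initial right limit of $y^{(n)}$ is
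\[
\beta+\sigma\tfrac{\pi}{2}(q^\top K_rq)(q^\top Gq),
\]
with $\beta$ independent of $\sigma$. Choose $\sigma$ so that $\sigma\beta\ge0$. In both cases the solution of the branch-$\sigma$ equation has $\sigma y>0$ just after the initial time. It therefore solves \eqref{eq:lure}, whatever rule selects the logarithm on $\mathcal C$. Since $g$ and $d$ are bounded, every solution has a limit at a finite endpoint and can be continued from it. Maximal solutions are thus complete.

\emph{Dissipation.} Let
\[
\mathcal V=U+\mu g^\top w+\tfrac12\xi^\top P\xi .
\]
By \eqref{eq:taylor} with $v=\mu w$ and by \eqref{eq:lmi3}, $\mathcal V$ dominates a positive multiple of $|\xi|^2$. Also $U\le\mathcal V+\mu|g||w|$ and $g=O(|r|)$. Young's inequality then gives positive constants with
\begin{equation}
c_1\mathcal E^2\le\mathcal V\le c_2\mathcal E^2 .
\label{eq:equiv}
\end{equation}
Along a solution, $g^\top w=\dot U$ a.e. If $\mu>0$, then $\dot w=CA\xi$ and \eqref{eq:semi} applies. The terms containing $g$ cancel by \eqref{eq:lmi1}. So, as distributions,
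\begin{align}
\dot{\mathcal V}&\le\xi^\top PA\xi+\mu\ell|C\xi|^2-\xi^\top PBd\nonumber\\
&\le-c_3|\xi|^2+c_4|d|^2
\label{eq:diss}
\end{align}
with $c_3>0$. From now on we use the right-continuous representative of $\mathcal V$. It satisfies the integrated form of \eqref{eq:diss} on every interval. It satisfies \eqref{eq:equiv} at all times, because $\mathcal E$ is continuous.

\emph{Solutions cannot stall.} We claim that there is $\delta>0$ with the following property. If $\nu=\mathcal E(t)>0$ and $|d|\le\delta\nu$ on $\mathcal I=[t,t+1]$, then $\max_{\mathcal I}|\xi|\ge\delta\nu$.

Suppose instead that $|\xi|<\delta\nu$ on $\mathcal I$, with $\delta\le\frac12$. The constants in the $O(\cdot)$ terms below do not depend on the solution or on $\delta$. We have $|r(t)|\ge\nu/2$, and hence $\nu\le2\pi$. The rotation $R$ moves by $O(\delta\nu)$ on $\mathcal I$. Integrating the equation for $\xi$ and using the injectivity of $B$ gives
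\begin{equation}
\int_{\mathcal I}g=O(\delta\nu).
\label{eq:avg}
\end{equation}

If $R$ avoids $\mathcal C$ on $\mathcal I$, then $r$ and $g$ vary by $O(\delta\nu)$, so $g(t)=O(\delta\nu)$. For small $\delta$ this contradicts $|g(t)|\ge\lambda_{\min}(K_r)\nu/2$.

Otherwise the quaternion passes through a point $(0,u)$, and $(y,q)=(0,u)+O(\delta)$ on $\mathcal I$. Up to $O(\delta)$, $g$ is then given by \eqref{eq:gcut} with $q=u$ and a time-dependent sign $\sigma$ satisfying $\sigma y\ge0$. The component of \eqref{eq:avg} orthogonal to $u$ shows that $u\times K_ru=O(\delta)$. So \eqref{eq:normal} becomes
\[
y^{(n)}=\sigma\tfrac{\pi}{2}(u^\top K_ru)(u^\top Gu)+O(\delta).
\]
For small $\delta$, the function $y$ is admissible, with $b_0$ and $b_1$ determined by $K_r$ and $G$. But $z=O(\delta)$ on $\mathcal I$, which contradicts Lemma~\ref{lem:relay}(c). This proves the claim.

\emph{Decay.} Let $\bar d=\sup|d|$. The angle $|r|$ changes at a rate of at most $|w|$, so Gronwall's inequality gives $\mathcal E=O(\nu+\bar d)$ on $\mathcal I$. If $\bar d\le\delta\nu$, then $\dot\xi=O(\nu)$ on $\mathcal I$, and the claim yields $\int_{\mathcal I}|\xi|^2\ge c_5\nu^2$ for a fixed $c_5>0$. Hence, whatever the size of $\bar d$,
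\[
\int_{\mathcal I}|\xi|^2\ge c_5(\nu^2-\bar d^{\,2}/\delta^2).
\]
With \eqref{eq:equiv} and \eqref{eq:diss}, this gives $\mathcal V(t+1)\le c_6\mathcal V(t)+c_7\bar d^{\,2}$ for a fixed $c_6\in(0,1)$. Iterating, and using the Gronwall bound between steps, proves \eqref{eq:iss}.
\end{proof}

\begin{theorem}
\label{thm:one}
Let $K_r,K_\omega\succ0$ be symmetric. Suppose that $m=0$, or that $m=1$ and
\begin{equation}
K_\omega\succ T\ell I,
\label{eq:cond}
\end{equation}
with $\ell$ as in \eqref{eq:ell}. Then the loop \eqref{eq:plant}, \eqref{eq:law} is exponentially ISS, with constants that do not depend on the reference.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:lure} to \eqref{eq:err}. For $m=0$ we have $A=-J^{-1}K_\omega$, $B=J^{-1}$ and $C=I$, and \eqref{eq:lmi} holds with $\mu=0$ and $P=J$.

For $m=1$ we have $C=[\,I\;\;0\,]$ and
\[
A=\begin{bmatrix}0&I\\-\frac1TJ^{-1}K_\omega&-\frac1TI\end{bmatrix},\quad
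B=\begin{bmatrix}0\\\frac1TJ^{-1}\end{bmatrix}.
\]
By \eqref{eq:cond} we can choose $\mu>T$ with $K_\omega\succ\mu\ell I$. Let
\[
P=\begin{bmatrix}J&TJ\\TJ&\mu TJ\end{bmatrix}+\begin{bmatrix}\mu K_\omega&0\\0&0\end{bmatrix}.
\]
Multiplying out gives \eqref{eq:lmi1} and
\[
PA+A^\top P=-2\diag\big(K_\omega,(\mu-T)J\big),
\]
which implies \eqref{eq:lmi2}. The first summand of $P$ is positive definite because $\mu>T$, and the second dominates $\mu^2\ell C^\top C$. This gives \eqref{eq:lmi3}.
\end{proof}

\subsection{Two or More Poles}

The obstruction already appears in rotation about one axis. Let $\Sigma(y)$ be the odd multiple of $\pi$ nearest to $y$, with either choice allowed when $y\in2\pi\mathbb Z$.

\begin{lemma}
\label{lem:scalar}
Let $p(s)=s^n+\sum_{j<n}p_js^j$ be Hurwitz, with $n\ge4$. Then
\begin{equation}
p(D)y=p_0\Sigma(y)
\label{eq:scalar}
\end{equation}
has a solution on $[0,\infty)$ that meets $2\pi\mathbb Z$ at arbitrarily late times.
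\end{lemma}
\begin{proof}
Suppose not. Then every solution eventually obeys a single stable affine equation, so $z$ converges to one of the equilibria $((2j+1)\pi,0,\dots,0)$. Call the states $(2j\pi,0,\dots,0)$ \emph{singular}. We will construct a solution that leaves a singular state and reaches a singular state again.

\emph{Basins.} Call $y$ a \emph{weak solution} if $z$ is locally Lipschitz and \eqref{eq:scalar} holds wherever $y\notin2\pi\mathbb Z$. Consider a time at which $y\in2\pi\mathbb Z$ and $z$ is not singular. Taylor's formula shows that this visit to $2\pi\mathbb Z$ is isolated, and that $z$ determines the side entered next. Hence the weak solution from a nonsingular state is unique, and is a true solution, until it first reaches a singular state.

Since $|\Sigma(y)-y|\le\pi$, solutions with bounded initial states have uniformly Lipschitz $z$ on bounded intervals. Their uniform limits are weak solutions. Together with uniqueness, this gives continuous dependence on the initial state, over any compact interval on which the limiting solution avoids the singular states.

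Let $\mathcal B_j$ be the set of states whose solution avoids the singular states and converges to $((2j+1)\pi,0,\dots,0)$. Let $\mathcal B=\bigcup_j\mathcal B_j$. The $\mathcal B_j$ are disjoint, and they are open by continuous dependence and local stability. Equation \eqref{eq:scalar} is odd, so $-\mathcal B_j=\mathcal B_{-j-1}$. It follows that no nonempty connected set that is symmetric about $0$ lies in $\mathcal B$. By our supposition, every state outside $\mathcal B$ reaches a singular state in finite time.

\emph{Two local functions.} Let $b=\pi p_0$ and $\mathcal N=\{\rho\le\rho_0\}$, with $\rho_0$ small. The only singular state in $\mathcal N$ is $0$, and in $\mathcal N$ the equation reads
\[
z_n=b\sgn y-\sum_{j<n}p_jz_j .
\]
Solutions in $\mathcal N$ are therefore admissible, with $b_0=b/2$ and $b_1=3b/2$. We claim that there are Lipschitz functions $W$ and $F$ on $\mathcal N$, vanishing at $0$, and constants $c,c'>0$ and $\lambda\ge0$, such that:
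\begin{enumerate}
\item[(i)] $\dot W\ge c\rho^n$ and $\dot F\ge-\lambda F$ a.e.\ along solutions in $\mathcal N\setminus\{0\}$;
\item[(ii)] $W\le c'\rho^{n+1}$ wherever $F\ge0$;
\item[(iii)] every neighborhood of $0$ contains a nonempty connected symmetric set on which $F>0$.
\end{enumerate}
If $4\nmid n$, take $F=W$ from Lemma~\ref{lem:relay}(b) and $\lambda=0$. Dilating the circle found there gives (iii).

Now let $n=2h$ with $h$ even. Put $\lambda=p_{n-1}$, which is positive because $p$ is Hurwitz, and define
\begin{align*}
H&=b|y|+\sum_{j=1}^{h-1}(-1)^j\Pi_j+\tfrac12\Pi_h,\\
S&=\sum_{j=1}^{h-1}S_j+\tfrac12S_h .
\end{align*}
Telescoping gives
\[
\dot H=z_1(b\sgn y-z_n)=\lambda\Pi_1+O(\rho^{n+1}).
\]
Also $\Pi_0=b|y|+O(\rho^{n+1})$. By \eqref{eq:tele},
\begin{align*}
\dot H-\lambda\dot S_1&=-\lambda b|y|+O(\rho^{n+1}),\\
\dot S&=(h+\tfrac12)b|y|-H+O(\rho^{n+1}).
\end{align*}
With $Z$ and $\kappa$ from Lemma~\ref{lem:relay}(a), and $\varepsilon=\lambda b/\kappa$, set
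\begin{align*}
W&=-H+\lambda S_1+\varepsilon Z,\\
F&=H-\lambda S_1+\lambda S+\varepsilon Z .
\end{align*}
We have $h-\frac12\ge1$ and $F=H+O(\rho^{n+1})$. Hence both $\dot W$ and $\dot F+\lambda F$ are at least $\varepsilon\rho^n-O(\rho^{n+1})$, which gives (i) after reducing $\rho_0$. Property (ii) holds because $W+F=O(\rho^{n+1})$. On the $(z_0,z_h)$ coordinate plane, $H=b|z_0|+\frac12z_h^2$ dominates a positive multiple of $\rho^n$. Small circles in that plane give (iii).

\emph{A returning solution.} By (iii) there are states $z^k\to0$ with $F(z^k)>0$ and $z^k\notin\mathcal B$. By (i), the solution $z^k(t)$ keeps $F>0$ while it stays in $\mathcal N$, so it cannot reach $0$ during that time. As it must reach a singular state, it meets $\partial\mathcal N$ at a first time $t_k$. Moreover $z^k(t_k)\notin\mathcal B$, since otherwise $z^k\in\mathcal B$.

Let $s_k$ be the first time in $[0,t_k]$ at which $W\ge0$, or $t_k$ if there is none. By (i),
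\[
c\int_0^{s_k}\rho^n\,dt\le|W(z^k)|\to0 .
\]
Since $D(\rho^{n+1})=O(\rho^n)$, it follows that $z^k(s_k)\to0$. In particular $s_k<t_k$ for large $k$. On $(s_k,t_k]$ we have $0<W\le c'\rho^{n+1}$, so $W^{1/(n+1)}$ grows at a rate bounded below by a positive constant. As $W$ is bounded on $\mathcal N$, the durations $t_k-s_k$ are bounded.

After a time shift, a subsequence of these arcs converges to a weak solution in $\mathcal N$ that goes from $0$ to some $z^*\in\partial\mathcal N$ in finite time. From its last visit to $0$ onward, it is a true solution. Because $\mathcal B$ is open, $z^*\notin\mathcal B$. The solution therefore continues to a singular state in finite time.

Finally, \eqref{eq:scalar} is invariant under $y\mapsto y+2\pi$. Concatenating translates of this arc gives a solution that visits singular states periodically, contrary to our supposition.
\end{proof}

Every solution of \eqref{eq:scalar} spends zero time in $2\pi\mathbb Z$. Indeed, $\dot y,\dots,y^{(n)}$ vanish at almost all such times, whereas $|\Sigma(y)-y|=\pi$ there. The conclusion therefore holds for every rule that selects the logarithm on $\mathcal C$.

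\begin{theorem}
\label{thm:two}
Let $m\ge2$ and $d=0$, and suppose that $J$, $K_r$ and $K_\omega$ have a common eigenvector. Then the loop \eqref{eq:plant}, \eqref{eq:law} is not GAS. If it is locally asymptotically stable, then some solution has an attitude error of 180 degrees at arbitrarily late times.
\end{theorem}
\begin{proof}
Let $u$ be a common unit eigenvector, with eigenvalues $j_u$, $k_1$ and $k_2$, respectively. For $R=\Exp((y+\pi)u)$ we have $w=\dot yu$ and $g=k_1(y-\Sigma(y))u$. Such a curve solves \eqref{eq:err} exactly when $y$ solves \eqref{eq:scalar} with
\begin{equation}
p(s)=\frac{j_us^2a(s)+k_2s+k_1}{j_ua_m}.
\label{eq:p}
\end{equation}
Near zero error this equation is linear in $y+\pi$, so local asymptotic stability forces $p$ to be Hurwitz. Its degree is $m+2\ge4$, and Lemma~\ref{lem:scalar} applies.
\end{proof}

\begin{corollary}
\label{cor:iff}
Let $K_r=k_rI\succ0$, and let $K_\omega\succ0$ commute with $J$. For the loop \eqref{eq:plant}, \eqref{eq:law}, the following are equivalent:
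\begin{enumerate}
\item[(a)] it is GAS;
\item[(b)] it is exponentially ISS;
\item[(c)] either $m=0$, or $m=1$ and $Tk_r<\lambda_{\min}(K_\omega)$.
\end{enumerate}
For $m=1$, the inequality holds exactly when the linearization is Hurwitz.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:one} shows that (c) implies (b), and (b) implies (a) by definition. The three matrices have a common eigenbasis, in which the linearization decouples into polynomials of the form \eqref{eq:p}. For $m=1$, the Routh--Hurwitz test for $Tj_us^3+j_us^2+k_2s+k_r$ is $k_2>Tk_r$. If (a) holds, then each of these polynomials is Hurwitz, as in the preceding proof, and $m\le1$ by Theorem~\ref{thm:two}. This is (c).
\end{proof}

\section{Modified Controller for Actuators of Any Order}

In Theorem~\ref{thm:two}, the command switches on a coordinate whose first three derivatives it does not affect directly. We now make it switch on a coordinate of relative degree one. Consider
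\begin{equation}
\dot R=w^\wedge R,\quad w=C\xi,\quad\dot\xi=A\xi-Bv+d,
\label{eq:gen}
\end{equation}
where $v\in\mathbb R^3$ is the input and $A$ is Hurwitz. The bounded, right-continuous disturbance $d$ may now enter every component of $\xi$.

Put $L=-CA^{-1}$ and $x=L\xi$. The vector $x$ is the integral of $w$ over all future time when $v=0$ and $d=0$. The rotation
\[
Q=\Cay(x)R,\quad\Cay(x)=(I-\tfrac12x^\wedge)^{-1}(I+\tfrac12x^\wedge),
\]
thus predicts, to first order in $\xi$, where the error would come to rest. The quaternion of $\Cay(x)$ is proportional to $(1,x/2)$. Differentiating it gives $D\Cay(x)=(\Gamma\dot x)^\wedge\Cay(x)$, where
\[
\Gamma=\frac{I+\frac12x^\wedge}{1+\frac14|x|^2}.
\]
We use the Cayley map because the symmetric part of $\Gamma$ is positive definite for every $x$. The Jacobian of $\Exp$ lacks this property.

\begin{theorem}
\label{thm:pred}
Let $A$ be Hurwitz and let $LB$ be invertible. There is $k_0>0$ such that, for $0<k\le k_0$, the law
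\begin{equation}
v=k(LB)^{-1}\Log\big(\Cay(L\xi)R\big)
\label{eq:pred}
\end{equation}
makes \eqref{eq:gen} exponentially ISS.
\end{theorem}
\begin{proof}
Let $r_p=\Log Q$ and $\phi=|r_p|$. Since $\dot x=-w-kr_p+Ld$, we have $\dot Q=\Omega^\wedge Q$ with
\begin{equation}
\Omega=-k\Gamma r_p+(\Cay(x)-\Gamma)w+\Gamma Ld .
\label{eq:Om}
\end{equation}
Let $(y,q)$ be a lift of $Q$. At $y=0$, branch $\sigma$ gives
\[
\dot y=\beta+\frac{\sigma k\pi}{2(1+|x|^2/4)},
\]
with $\beta$ independent of $\sigma$. Choosing $\sigma\beta\ge0$ gives local existence, as in Lemma~\ref{lem:lure}. Maximal solutions are complete because $v$ is bounded.

Choose $P\succ0$ and $\alpha>0$ with $PA+A^\top P\preceq-2\alpha P$, and let $\eta=(\xi^\top P\xi)^{1/2}$. Lemma~\ref{lem:U} with $K_r=I$ gives $\phi\dot\phi=r_p^\top\Omega$ a.e. In this expression,
\[
r_p^\top\Gamma r_p=\phi^2-\phi^2\frac{|x|^2}{4+|x|^2}.
\]
The matrix $\Cay(x)-\Gamma$ is smooth, bounded and zero at $x=0$, so it is $O(\min(\eta,1))$. Since $\phi\le\pi$, there is $c>0$ such that, for all $k\le1$ and a.e.\ in time,
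\begin{align*}
\dot\phi&\le-k\phi+c\,\eta\min(\eta,1)+c|d|,\\
\dot\eta&\le-\alpha\eta+ck\phi+c|d| .
\end{align*}
These also hold a.e.\ on the zero sets of $\phi$ and $\eta$, where the respective derivatives vanish a.e. Define
\[
\mathcal V=\phi+\frac{\eta}{2c}+\frac{c}{\alpha}\int_0^\eta\min(s,1)\,ds .
\]
The terms in $\eta\min(\eta,1)$ cancel in the derivative. Using $\phi\min(\eta,1)\le\pi\eta$, we find
\[
\dot{\mathcal V}\le-\frac k2\phi-\Big(\frac{\alpha}{2c}-\frac{\pi c^2k}{\alpha}\Big)\eta+O(|d|).
\]
Take $k_0=\min\{1,\alpha^2/(4\pi c^3)\}$. The function $\mathcal V$ is bounded above and below by positive multiples of $\phi+\eta$. So for $k\le k_0$ we obtain $\dot{\mathcal V}\le-\lambda\mathcal V+O(|d|)$ with $\lambda>0$.

The rotation angle of $\Cay(x)$ is $2\arctan(|x|/2)\le|x|$. The triangle inequality on SO(3) then gives $|\phi-|r||\le|x|$. Hence $\mathcal V$ is also comparable to $\mathcal E$, and \eqref{eq:iss} follows.
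\end{proof}

Theorem~\ref{thm:pred} puts no condition on the order of the inner loop, or on its zeros away from the origin. For the plant \eqref{eq:plant}, the bound on $k$ does not limit the convergence rate, because the inner loop can be made faster. For $\gamma,\bar k>0$, let
\[
x=\sum_{j=1}^{m+1}\binom{m+1}{j}\gamma^{-j}w^{(j-1)}
\]
and
\begin{align}
\tau_c={}&a(D)\tau_f+J\big[a_m(D+\gamma)^{m+1}-Da(D)\big]w\nonumber\\
&+a_m\gamma^{m+2}\bar k\,J\Log\big(\Cay(x)R\big).
\label{eq:law2}
\end{align}
The polynomial in brackets has degree at most $m$, so \eqref{eq:law2} is a memoryless state feedback.

\begin{corollary}
\label{cor:rate}
For every $m\ge0$ there are $\bar k,\lambda_0>0$, depending only on $m$, such that for every $\gamma>0$ the loop \eqref{eq:plant}, \eqref{eq:law2} is exponentially ISS with rate $\lambda=\gamma\lambda_0$. The constant $M$ may depend on $\gamma$ and on the plant.
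\end{corollary}
\begin{proof}
Substitution gives
\[
(1+D/\gamma)^{m+1}w=-\gamma\bar k\Log\big(\Cay(x)R\big)-\frac{J^{-1}d}{a_m\gamma^{m+1}} .
\]
Passing to the time $\gamma t$ and the rate $w/\gamma$ reduces this to the case $\gamma=1$, with a rescaled disturbance. The inner loop $(1+D)^{m+1}w=-v$ is Hurwitz, and along it $\dot x=-w-v$. Thus $x=L\xi$ and $LB=I$, and Theorem~\ref{thm:pred} applies with $\bar k=k_0$.
\end{proof}

\section{Consequences for Hardware}

We report no new experiments. The statements in this section follow directly from the results above.

\subsection{Torque Commands}

The simulations of~\cite{JB} use $J=\diag(0.07,0.07,0.12)$~kg\,m$^2$ with nominal gains $K_r=10I$ and $K_\omega=15J$. By Corollary~\ref{cor:iff}, the law \eqref{eq:law} with these values and a first-order actuator is GAS exactly when $T<0.105$~s. With $a(s)=(1+T_1s)(1+T_2s)$, it is not GAS for any $T_1,T_2>0$. The law \eqref{eq:law2} is exponentially ISS in all of these cases.

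\subsection{Rate Commands}

The hardware controller of~\cite{JB} sends a rate command $\omega_c$ to a flight control unit, which its analysis treats as ideal. Suppose instead that $a(D)\omega=\omega_c$ with $m\ge1$. The compensated command $\omega_c=a(D)(R\omega_d)+k_rr$ gives $a(D)w=-k_rr$.

For $a(s)=1+a_1s+a_2s^2$ with $a_1>0$ and $a_2\ge0$, this is \eqref{eq:err} with $J=a_1I$, $K_\omega=I$ and $T=a_2/a_1$. It is therefore GAS exactly when $k_ra_2<a_1$, and then convergence is exponential. For $m\ge3$, the proof of Theorem~\ref{thm:two} applies with $p$ proportional to $sa(s)+k_r$, so no $k_r>0$ makes the loop GAS. For every $m\ge1$, replacing $k_rr$ by \eqref{eq:pred} with small $k$ gives global exponential stability.

\section{Conclusion}

For a known all-pole actuator with compensated feedforward, a scalar attitude gain and a rate gain that commutes with the inertia, we have characterized global stability of the logarithmic controller along Carath\'eodory solutions. One pole is tolerated up to the linear stability limit, and two or more are never tolerated. Moving the logarithm to a predicted attitude recovers global exponential stability at every order without adding memory.

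Theorem~\ref{thm:two} does not say how large the set of nonconvergent initial states is, and that set may have measure zero. We also leave open whether gains that share no eigenvector with the inertia can avoid the obstruction.

\end{document}
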